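# Sharp Convergence Rates for Local Adam with Short Second-Moment Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case rate of *Local* Adam with gradient clipping on smooth, weakly convex objectives. Cheng and Glasgow (2025) proved that this algorithm can beat its minibatch counterpart. In the regime where they show a gain, we improve their term for the cost of local updates by a polynomial factor. We also prove lower bounds for the algorithm that match the new rate up to logarithms. For the workers' own iterates, our guarantee covers noise with any finite moment of order $\alpha>1$, and it allows a second-moment memory much shorter than one communication round. The proof charges the cost of averaging to the curvature term of a blockwise descent inequality.

## 1 Introduction

When communication is expensive, distributed optimizers take many local steps between synchronizations. We consider
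$$\min_{x\in\mathbb R^d}f(x)$$
with $M$ workers that query the same stochastic gradient oracle. They communicate $R$ times and take $K$ steps per round, so each takes $T=KR$ steps in total.

In *Local* Adam, every worker runs Adam (Kingma and Ba, 2015), and the iterates and both moments are averaged after each round. Suppose that $f$ is $L$-smooth and $\tau$-weakly convex, with initial gap $\Delta$ and noise level $\sigma$. Cheng and Glasgow (2025, Theorem 3) bound a weighted mean squared gradient norm, with high probability, by
$$\tilde{\mathcal O}\Bigg(\frac{\tau\Delta}{R}+\frac{L\Delta}{KR}+\sqrt{\frac{L\Delta\sigma^2}{MKR}}+\frac{(L\Delta\sigma)^{2/3}}{K^{1/3}R^{2/3}}+\Big(\frac{L\Delta\sigma^{\frac\alpha{\alpha-1}}}{KR}\Big)^{\frac{2(\alpha-1)}{3\alpha-2}}\Bigg).\tag{1.1}$$
They assume noise moments of order $\alpha\ge4$ and $1-\beta_2=\tilde{\mathcal O}(K^{-3/2}R^{-1/2})$.

The bound beats the minibatch rate only when $K\gtrsim\sigma^2R/(L\Delta)$. For $K\gg R$, the condition on $\beta_2$ forces the memory $1/(1-\beta_2)$ to exceed the whole run, so the preconditioner hardly moves. We improve both the rate and this condition. Define
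$$\Phi:=\sqrt{\frac{L\Delta\sigma^2}{MKR}}+\min\Bigg\{\sqrt{\frac{L\Delta\sigma^2}{KR}},\ \frac{(L\Delta\sigma)^{2/3}}{K^{1/3}R^{2/3}}\Bigg\}.$$

- **Theorem 1** gives the rate $\tau\Delta/R+\Phi$, plus a smaller clipping term, at the workers' iterates. For $\alpha>3$, accuracy $\varepsilon$ needs only $1-\beta_2=\tilde{\mathcal O}(\sqrt\varepsilon)$, however large $K$ is. The full version covers every $\alpha>1$.
- **Theorem 2** gives the same rate, up to logarithms, for exactly the quantity bounded in (1.1), over a wider range of $\beta_2$ than before.
- **Theorem 3** shows that this rate is tight up to logarithms, and that the threshold $\sqrt\varepsilon$ cannot be raised in general.

### 1.1 Organization

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the results, and Section 5 outlines the argument. Complete proofs are in the appendices.

### 1.2 Notation

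Products, powers, absolute values and inequalities of vectors are coordinatewise, and $\|x\|_P^2=x^\top Px$. We write $\mathbb E_m$, or a bar, for the average over all workers, and $\mathbb E_J$ for the average over a set $J$ of workers. The expectation $\mathbb E_t$ conditions on all samples drawn before step $t$. We put $t=r(t)K+k(t)$ with $0\le k(t)<K$, and $\ell=\log(24dMT/\delta)$.

## 2 Related Work

**Benefits and limits of local updates.** For convex objectives and function error, Woodworth et al. (2020) showed that *Local* SGD can beat *Minibatch* SGD. Their bound already contains a minimum with the single-worker rate, obtained from Jensen's inequality. Glasgow et al. (2022) proved a matching lower bound through the bias of iterates on asymmetric functions. We adapt both ideas to gradient norms and to Adam. Luo et al. (2025) analyze *Local* SGD under weak convexity, with a bound that retains the $K^{-1/3}R^{-2/3}$ term. Patel et al. (2026) sharpen the heterogeneous theory.

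**Distributed adaptive algorithms.** The closest work is Cheng and Glasgow (2025), whose algorithm and assumptions we use. They ask whether the dependence of $\beta_2$ on $K$ can be improved. Iacob et al. (2026) extend their theorem to separate synchronization periods under the same assumptions. Liu et al. (2026) treat a decentralized variant with a lagged preconditioner, bounded stochastic gradients and $1-\beta_2\le T^{-1/2}$. Their bound has a term of order $MK/R$.

**Clipping and the role of $\beta_2$.** Local methods under heavy-tailed noise are studied by Yang et al. (2022) and Lee et al. (2025). Keeping a clipped method inside a good region by induction follows Sadiev et al. (2023). Our example for $\beta_2$ uses the skewed-noise mechanism of Reddi et al. (2018).

## 3 Problem Setup

**Algorithm 1 (*Local* Adam).** Every worker starts from $(x,u,v)=(x_0,0,0)$. At step $t=0,\dots,T-1$, worker $m$ draws a fresh, independent stochastic gradient $g_t^m$ at $x_t^m$. It clips each coordinate to $[-\rho,\rho]$ to obtain $\hat g_t^m$. Omitting the index $m$, it then computes
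$$u_t^+=\beta_1u_t+(1-\beta_1)\hat g_t,\qquad v_t^+=\beta_2v_t+(1-\beta_2)\hat g_t^2,\qquad x_t^+=x_t-\frac{\eta\,u_t^+}{\sqrt{v_t^++\lambda^2}}.$$
The next state is $(x_t^+,u_t^+,v_t^+)$, averaged over the workers if $k(t)=K-1$.

We abbreviate
$$\gamma=\eta/\lambda,\qquad\omega=1-\beta_2,\qquad\beta'=\frac{\beta_1}{1-\beta_1},\qquad P(v)=\operatorname{diag}\big((1+v/\lambda^2)^{-1/2}\big),$$
and $P_t=P(v_t)$, $P_t^+=P(v_t^+)$. Let $\bar z_0=x_0$ and $\bar z_t=\bar x_t+\beta'(\bar x_t-\bar x_{t-1})$. We measure stationarity by
$$\mathcal S=\frac1T\sum_{t<T}\mathbb E_m\|\nabla f(x_t^m)\|_{P_t^m}^2,\qquad\bar{\mathcal S}=\frac1T\sum_{t<T}\|\nabla f(\bar z_t)\|^2_{P_{r(t)K}}.$$
The quantity bounded in (1.1) is $\bar{\mathcal S}$. The same averages with Euclidean norms are denoted $\mathcal E$ and $\bar{\mathcal E}$.

### 3.1 Assumptions

Let $f_*=\inf f$, $\Omega_0=\{f-f_*\le4\Delta\}$ and $R_0=\sqrt{\Delta/(80L)}$. Let $\Omega_1$ be the closed $R_0$-neighborhood of $\Omega_0$, and let $\Omega$ be the convex hull of $\Omega_1$.

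**Assumption 1 (Initial gap).** $f$ is $C^2$ and $f(x_0)-f_*\le\Delta$.

**Assumption 2 (Smoothness and weak convexity).** On $\Omega$ we have $-\tau I\preceq\nabla^2f\preceq LI$, with $0\le\tau\le L$, and $\|\nabla f\|^2\le2L(f-f_*)$.

**Assumption 3 (Noise).** For $x\in\Omega$, the oracle output $g$ has mean $\nabla f(x)$, and $\mathbb E|g-\nabla f(x)|^\alpha\le\boldsymbol\sigma^\alpha$ for some $\alpha>1$. We put $\sigma=\|\boldsymbol\sigma\|>0$.

On $\Omega_1$ these assumptions give $\|\nabla f\|\le G:=3\sqrt{L\Delta}$. Let $G_\infty\le G$ bound $\|\nabla f\|_\infty$ there.

## 4 Main Results

### 4.1 Upper bounds

Like (1.1), the two statements below assume $\|\boldsymbol\sigma\|_{2\alpha}d^{\frac12-\frac1{2\alpha}}=\mathcal O(\sigma)$. Their full versions do not. The constant $C$ depends only on $\alpha$, $\beta_1$ and the constant in this condition. The constant $c_0>0$ may also depend on $L,\Delta,\boldsymbol\sigma,\lambda$, but not on $M,K,R,\tau,\delta,\varepsilon$. Put
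$$\kappa=\sqrt{1+\frac{G_\infty^2+\|\boldsymbol\sigma\|_\infty^2}{\lambda^2}},\qquad\Phi_{\rm clip}=\Big(\frac{\ell^2\sqrt{L\Delta}\,\sigma^{\frac\alpha{\alpha-1}}}{KR}\Big)^{\frac{2(\alpha-1)}{2\alpha-1}}.$$

**Theorem 1 (Local iterates; full version in Theorem B.1).** *Let Assumptions 1–3 hold with $\alpha\ge2$. Suppose that*
$$C\Big(\frac{\tau\Delta}R+\Phi+\Phi_{\rm clip}\Big)\le\varepsilon\le\frac{c_0}{\ell^2},\qquad1-\beta_2\le c_0\min\Big\{\sqrt\varepsilon,\ \frac{\varepsilon^{1/(\alpha-1)}}\ell\Big\}.$$
*Then, for suitable $\eta$ and $\rho$, with probability at least $1-\delta$ we have $\mathcal S\le\varepsilon$ and $\mathcal E\le2\kappa\varepsilon$.*

**Remark 1 (Infinite variance).** For $1<\alpha<2$ and a suitable $\lambda$, Theorem 1 holds with three changes:

- $\kappa=\sqrt2$;
- $\sigma^2$ in $\Phi$ becomes $\sigma^2(\sigma^2/\varepsilon)^{\frac{2-\alpha}{2(\alpha-1)}}$;
- the condition on $\beta_2$ becomes $1-\beta_2\le c_0\varepsilon^{\frac\alpha{2(\alpha-1)}}/\ell$.

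**Theorem 2 (Averaged iterates; full version in Theorem C.1).** *Let Assumptions 1–3 hold with $\alpha\ge3$. Suppose that*
$$C\Big(\frac{\tau\Delta}R+\ell^2\Phi+\Phi_{\rm clip}\Big)\le\varepsilon\le\frac{c_0}{\ell^2},\qquad1-\beta_2\le\frac{c_0}\ell\min\big\{K^{-3/2},\sqrt{\varepsilon/K}\big\}.$$
*Then, for suitable $\eta$ and $\rho$, with probability at least $1-\delta$ we have $\bar{\mathcal S}\le C\ell\varepsilon$ and $\bar{\mathcal E}\le2C\kappa\ell\varepsilon$.*

We compare these results with (1.1), ignoring logarithms and fixed problem constants.

*The cost of local updates.* The fourth term of (1.1) shrinks by the factor $(KL\Delta/(R\sigma^2))^{1/6}$ whenever this exceeds one. That is the same condition under which (1.1) can beat the minibatch rate. For convex $f$ and $K=R^3$, the rate improves from $R^{-5/3}$ to $R^{-2}$. For convex $f$ and fixed $R$, accuracy $\varepsilon$ takes $\varepsilon^{-2}$ local steps instead of $\varepsilon^{-3}$.

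*The clipping term.* At $\alpha=4$ it falls from $T^{-3/5}$ to $T^{-6/7}$. Since $\Phi\gtrsim T^{-2/3}$, it is of lower order for every $\alpha>2$.

*The range of $\beta_2$.* For $K\ge R$ and $\alpha\ge3$, Theorem 1 allows a memory of $T^{1/4}\le\sqrt K$ steps. The preconditioner can then be renewed many times within one round. In Theorem 2 we have $\sqrt{\varepsilon/K}\gtrsim K^{-5/6}R^{-1/3}$, so its range contains that of (1.1).

### 4.2 Lower bounds

Let $\Lambda=\log\big(2K(1+\sqrt{\tau\Delta}/\sigma)\big)$. For given hyperparameters, say that a criterion *fails* if it exceeds $\varepsilon$ with probability at least $c$ on some instance. Our instances have $d\le2$, satisfy Assumptions 1–3 on all of $\mathbb R^d$, and have noise bounded by $\sigma$.

**Theorem 3.** *For each $\beta_1\in[0,1)$ there is $c>0$ with the following property. Let $M,K,R\ge2$ and $\varepsilon\le c\min\{\sigma^2,L\Delta\}$. Fix any $\eta,\lambda,\rho>0$ and $\beta_2\in[0,1]$.*

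*(a) If $\varepsilon\le c\Phi$, then $\mathcal E$ fails, even for convex $f$.*

*(b) If $\min\{\lambda,\rho\}\ge\sigma+\sqrt{\tau\Delta}$ and $\varepsilon\le c\big(\frac{\tau\Delta}{R\Lambda}+\Phi\big)$, then both $\mathcal E$ and $\bar{\mathcal E}$ fail.*

*(c) If $\beta_1=0$, $\min\{\lambda,\rho\}\ge\sigma$ and $\sqrt\varepsilon\le c(1-\beta_2)\sigma^3/\lambda^2$, then both $\mathcal E$ and $\bar{\mathcal E}$ fail.*

Taking $\lambda\ge\sigma+G$ gives $\kappa\le\sqrt2$. For such $\lambda$, small $\varepsilon$ and $\alpha\ge3$, the upper and lower bounds agree up to logarithms for both criteria.

The new entry in $\Phi$ is the rate of a single worker. So once $K\gtrsim\sigma^2R/(L\Delta)$, adding workers does not improve the worst case of *Local* Adam.

## 5 Proof Sketch

### 5.1 Descent without contraction

We cut each round into blocks of $n\asymp\min\{K,1/(\gamma L)\}$ steps and linearize $f$ once per block. If a round is a single block, we follow the average of the workers, which divides the variance by $M$.

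Otherwise we follow each worker separately. A block with displacement $D_B$ then incurs the curvature term $\frac L2\|D_B\|^2$. By weak convexity, averaging at the end of the round raises $f$ by at most
$$\frac\tau2\mathbb E_m\Big\|\sum_BD_B\Big\|^2\le\frac{\tau K}{2n}\sum_B\mathbb E_m\|D_B\|^2.$$
When $\gamma K\tau$ is small, this only doubles the curvature terms. The workers need not stay close to each other, and neither do their preconditioners.

### 5.2 The moving preconditioner

We bound the error caused by changes in $v$ pathwise, by terms like $\omega|\hat g_t|^3/\lambda^2$. Their means are of order $\omega$, which leads to the condition $\omega\lesssim\sqrt\varepsilon$. They are also Lipschitz functions of $\hat g_t$, so their fluctuations cost no more than the gradient noise.

## 6 Conclusion

The worst-case rate of *Local* Adam on smooth weakly convex problems is $\tau\Delta/R+\Phi$, up to logarithms. Our lower bounds concern this algorithm only, and they address neither $\alpha<2$ nor the dependence on $\kappa$. We also do not know whether the averaged iterates admit the full range of $\beta_2$ in Theorem 1.

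## A Technical Lemmas

**Lemma A.1 (Freedman, 1975; Pinelis, 1994).** *Let $(X_j)$ be adapted, and let $\mathbb E_j$ condition on the past. Each bound below holds with probability at least $1-2e^{-\ell}$, simultaneously for all partial sums.*

*(a) If $0\le X_j\le A$, then $\sum X_j\le2\sum\mathbb E_jX_j+A\ell$.*

*(b) If $\mathbb E_jX_j=0$, $|X_j|\le A$ and $\theta>0$, then $\sum X_j\le\theta\sum\mathbb E_jX_j^2+(A+1/\theta)\ell$.*

*(c) If the $X_j$ are Euclidean vectors with $\mathbb E_jX_j=0$, $\|X_j\|\le A$ and $\sum\mathbb E_j\|X_j\|^2\le S^2$, then $\|\sum X_j\|\le C(S\sqrt\ell+A\ell)$ for an absolute constant $C$.*

*Proof.* Parts (a) and (b) are Ville's inequality applied to exponential supermartingales. For (a), use $e^x\le1+2x$ on $[0,1]$ with $x=X_j/A$. For (b), use $e^x\le1+x+x^2$ on $[-1,1]$ with $x=\min\{\theta,1/A\}X_j$. Part (c) is the Bernstein form of Pinelis (1994, Theorem 3.4). ∎

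**Lemma A.2.** *Let $\rho\ge2G_\infty$, $x\in\Omega_1$ and $\zeta=\hat g-\nabla f(x)$. Then*
$$|\mathbb E\zeta_i|\le2^{\alpha-1}\sigma_i^\alpha\rho^{1-\alpha},\qquad\mathbb E|\zeta_i|^p\le\mu_{p,i}:=\sigma_i^{\min\{\alpha,p\}}(2\rho)^{(p-\alpha)_+}.$$

*Proof.* Let $\xi=g_i-\partial_if(x)$. Then $|\mathbb E\zeta_i|\le\mathbb E(|g_i|-\rho)_+\le\mathbb E[|\xi|1\{|\xi|>\rho/2\}]$, which gives the first bound. The second follows from $|\zeta_i|\le\min\{|\xi|,2\rho\}$. ∎

## B Proof for the Local Iterates

### B.1 Overview and Main Theorem

Define
$$\varrho=\rho\sqrt d,\qquad b=2^{\alpha-1}\|\boldsymbol\sigma\|_{2\alpha}^\alpha\rho^{1-\alpha},\qquad s^2=\sigma^{\min\{\alpha,2\}}(2\varrho)^{(2-\alpha)_+},$$
$$s_3=s+\|\mu_3\|/\lambda^2,\qquad V=G_\infty^2+\max_i\mu_{2,i},\qquad\kappa^2=1+V/\lambda^2.$$
Hölder's inequality gives $\sum_i\mu_{2,i}\le s^2$. For $\alpha\ge2$ we have $s=\sigma$, and $\kappa$ agrees with Section 4.

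**Theorem B.1.** *There is $c=c(\beta_1)>0$ with the following property. Let Assumptions 1–3 hold, and let $\rho\ge2G_\infty$ and $\gamma=8\Delta/(\varepsilon T)$. Suppose that*
$$\kappa\varepsilon\le\min\Big\{s^2,\frac{L\Delta}{\ell^2}\Big\},\qquad b^2\le c\varepsilon,\qquad\omega\le\min\Big\{\frac{c\sqrt\varepsilon}{\kappa^3s_3},\frac{\lambda^2}{\rho^2\ell}\Big\},\tag{B.1}$$
$$T\ge\frac8c\Bigg[\frac{K\tau\Delta}\varepsilon+\frac{L\Delta s^2}{M\varepsilon^2}+\min\Big\{\frac{L\Delta s^2}{\varepsilon^2},\frac{L\Delta s\sqrt K}{\varepsilon^{3/2}}\Big\}+\frac{\ell\varrho\sqrt{L\Delta}}\varepsilon+\frac{\ell^3\varrho^2}{s^2}\Bigg].\tag{B.2}$$
*Then with probability at least $1-\delta$, we have $\mathcal S\le\varepsilon$ and $P_t^m\succeq I/(2\kappa)$ for all $t<T$ and all $m$.*

*Proof of Theorem 1 and Remark 1.* Choose $\rho$ so that $b^2=c\varepsilon$. Then $\varrho\asymp(\sigma^\alpha/\sqrt\varepsilon)^{1/(\alpha-1)}$. For small $c_0$, both $\rho\ge2G_\infty$ and the first condition in (B.1) hold.

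For $\alpha\ge2$, the quantity $\kappa$ is constant and $s_3=\mathcal O(\rho^{(3-\alpha)_+})$. For $\alpha<2$, take $\lambda^2=V\asymp\rho^{2-\alpha}$, so that $s_3=\mathcal O(\rho)$. In both cases the stated bound on $1-\beta_2$ implies the last condition in (B.1).

Finally, $\varrho\sqrt\varepsilon\lesssim s^2$. Hence the last two terms of (B.2) are $\mathcal O(\ell^2\varrho\sqrt{L\Delta}/\varepsilon)$. Solving (B.2) for $\varepsilon$ gives the stated rate. ∎

### B.2 Preliminaries

From here on, $C$ depends only on $\beta_1$. We fix a small $\chi>0$, on which $C$ does not depend, and set $c=\chi^4$ and $\nu=\varepsilon/s^2\le1/\kappa$.

**A modified run.** Write $\nabla_t=\nabla f(x_t)$. Whenever $x_t\notin\Omega_1$, replace both $\hat g_t$ and $\nabla_t$ by $0$. We will show that on a high-probability event this never happens, so that the modified run equals the true one.

Put $\zeta_t=\hat g_t-\nabla_t$ and $b_t=\mathbb E_t\zeta_t$. Lemma A.2 now applies at every step. In particular $\|b_t\|\le b$ and $\mathbb E_t\|\zeta_t\|^2\le s^2$. Also $\|\nabla_t\|\le G$ and $|u_t|\le\rho$.

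**Blocks.** Condition (B.2) gives
$$\gamma K\tau\le c,\qquad\gamma L\le cM\nu,\qquad\gamma\varrho\ell\le c\sqrt{\Delta/L}.$$
It also gives at least one of $\gamma L\le c\nu$ and $\gamma^2L^2K\le c^2\nu$. In either case $\gamma L\le c$. Let $n_0=\lfloor\chi/(\gamma L)\rfloor\ge\chi/(2\gamma L)$.

- *Short rounds, $K\le2n_0$.* Each round is one block, $n:=K$, and the only *team* is $J=[M]$.
- *Long rounds, $K>2n_0$.* Put $n:=n_0$ and cut each round into blocks with lengths in $[n,2n]$. The teams are the singletons.

In long rounds $\gamma LK\ge\chi$, so $\gamma L\le c\nu$ under either alternative above. Hence, for every block $B$ and team $J$,
$$\gamma L|B|\le2\chi,\qquad\gamma^2L^2n\le c\nu,\qquad\gamma L\le c\nu|J|.\tag{B.3}$$
In long rounds we also have
$$1/n\le\chi^2\nu,\qquad\tau K/n\le L.\tag{B.4}$$

**An auxiliary sequence.** We use a variant of the usual heavy-ball change of variables:
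$$y_t=x_t-\gamma\beta'P_tu_t,\qquad y_t^+=x_t^+-\gamma\beta'P_{t+1}u_t^+.$$
Inside a round $y_{t+1}=y_t^+$, and at its end $y_{t+1}=\mathbb E_my_t^+$. Direct substitution gives
$$y_t^+=y_t-\gamma(P_t\hat g_t+e_t+e_t'),\qquad e_t=\frac{(P_t^+-P_t)u_t^+}{1-\beta_1},\qquad e_t'=\beta'(P_{t+1}-P_t^+)u_t^+.\tag{B.5}$$
Here $e_t'=0$ except at the last step of a round.

### B.3 The Error from the Preconditioner

**Lemma B.2.** *Let $B=\{t_0,\dots,t_1\}$ be a block and $C_0=3/(1-\beta_1)$. For each worker there are vectors $W_t\ge0$, $t\in B$, such that, given the past, $W_{t,i}$ is a $9$-Lipschitz function of $\hat g_{t,i}$. For every worker and every team $J$,*
$$\sum_{t\in B}|e_t|\le C_0\sum_{t\in B}W_t,\qquad\mathbb E_J\Big[\sum_{t\in B}|e_t|+|e'_{t_1}|\Big]\le C_0\,\mathbb E_J\sum_{t\in B}W_t.\tag{B.6}$$
*Moreover, with $\Gamma=\max_{t\in B}\|\nabla_t\|$,*
$$F:=\sum_{t\in B}\|\mathbb E_tW_t\|\le C\omega\kappa^2(n\Gamma+\|u_{t_0}\|)+C\omega ns_3+C\,1_{\rm long}\Big(\Gamma+s+\frac{\|u_{t_0}\|}n\Big).\tag{B.7}$$

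*Proof.* We work in one coordinate. Define
$$h_t=\omega(1+\hat g_t^2/\lambda^2),\qquad Y_t=h_t\big(|\hat g_t|+\beta_1^{t-t_0}|u_{t_0}|\big),\qquad W_t=Y_t+\beta_1^{t_1-t}Y_t',$$
where
$$Y_t'=\begin{cases}\min\{1,Kh_t\}\,|\hat g_t|&\text{in short rounds},\\|\hat g_t|+\beta_1^{t-t_0}|u_{t_0}|&\text{in long rounds}.\end{cases}$$
Since $\omega\rho^2\le\lambda^2$, the functions $Y_t$ and $Y_t'$ of $\hat g_t\in[-\rho,\rho]$ have Lipschitz constants at most $6$ and $3$.

*The local error.* We have $|P'(v)|\le1/(2(\lambda^2+v))$ and $v_t^+\ge v_t/2$, so $|P_t^+-P_t|\le h_t$. Also
$$|u_t^+|\le\beta_1^{t-t_0+1}|u_{t_0}|+(1-\beta_1)\sum_{j=t_0}^t\beta_1^{t-j}|\hat g_j|.\tag{B.8}$$
Because $h_t$ increases with $|\hat g_t|$, we have $h_t|\hat g_j|\le h_t|\hat g_t|+h_j|\hat g_j|$. Therefore $\sum_th_t|u_t^+|\le2\sum_tY_t$, and $\sum_t|e_t|\le\frac2{1-\beta_1}\sum_tW_t$.

*The synchronization error.* In long rounds, $|P_{t_1+1}-P_{t_1}^+|\le1$ and (B.8) give $|e'_{t_1}|\le\beta'\sum_tW_t$.

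In short rounds, all workers share $u_{t_0}$ and $v_{t_0}$. So for worker $m$,
$$|P_{t_1+1}-P_{t_1}^{m+}|\le\Theta:=\min\Big\{1,\ \frac12\sum_{j\in B}\big(h_j^m+\mathbb E_{m'}h_j^{m'}\big)\Big\}.$$
Fix $l\in B$. The terms of this weighted sum whose gradient is smaller in magnitude than $|\hat g_l^m|$ total at most $Kh_l^m$. In the other terms we may replace $|\hat g_l^m|$ by the larger gradient. Thus
$$\Theta|\hat g_l^m|\le\frac12\sum_{j\in B}\big(h_j^m|\hat g_j^m|+\mathbb E_{m'}h_j^{m'}|\hat g_j^{m'}|\big)+Y_l'^{\,m}.$$
Combining this with (B.8) and $\beta_1^K\le\beta_1^{j-t_0}$ gives
$$\Theta|u_{t_1}^{m+}|\le\frac12\sum_{j\in B}\big(Y_j^m+\mathbb E_{m'}Y_j^{m'}\big)+\sum_{l\in B}\beta_1^{t_1-l}Y_l'^{\,m}.$$
Averaging over $m$ completes the proof of (B.6).

*The means.* Lemma A.2 gives $\mathbb E_th_t\le2\omega\kappa^2$ and, for the full vectors,
$$\big\|\mathbb E_t[h_t|\hat g_t|]\big\|\le4\omega(\kappa^2\|\nabla_t\|+s_3),\qquad\big\|\mathbb E_t|\hat g_t|\big\|\le\|\nabla_t\|+s.$$
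Sum over $t\in B$. In short rounds use $Y'_t\le Kh_t|\hat g_t|$, and in long rounds use $|B|\beta_1^{|B|-1}\le C/n$. This gives (B.7). ∎

### B.4 The Good Event

For each block and worker, let $a=\nabla f(y_{t_0})1\{y_{t_0}\in\Omega_0\}$. For $t\in B$ define
$$\xi_t=P_t(\zeta_t-b_t),\qquad\tilde W_t=W_t-\mathbb E_tW_t,\qquad N_t=(\xi_t,\tilde W_t),\qquad X_t=-\langle a,\xi_t\rangle+C_0\langle|a|,\tilde W_t\rangle.$$
Given the past, the vectors $N_t^m$ are centered and independent across workers. The Lipschitz property gives $\|N_t\|\le C\varrho$ and $\mathbb E_t\|N_t\|^2\le Cs^2$. Put
$$Z_B=\max_{t\in B}\Big\|\sum_{j=t_0}^tN_j\Big\|,\qquad\bar Z_B=\Big\|M^{-1/2}\sum_m\sum_{t\in B}N_t^m\Big\|,$$
$$\mathcal G_B=\sum_{t\in B}\big(\|a\|_{P_t}^2+\|\nabla_t\|_{P_t}^2\big),\qquad U_B=\mathcal G_B+\nu\Big(\sum_{t\in B}\|u_t\|^2+Z_B^2+\bar Z_B^2\Big)+n\varepsilon.$$

A *window* is a sequence of blocks together with a set $I$ of workers. One window is the whole run with $I=[M]$. In the long case, each single round with $I=\{m\}$ is also a window.

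**Lemma B.3.** *Outside an event of probability $20dMTe^{-\ell}$, all $P_t^m\succeq I/(2\kappa)$ and all $\gamma Z_B^m\le C\chi\sqrt{\Delta/L}$. In addition, for every initial segment of blocks of every window,*
$$\sum_t\mathbb E_I(\|\hat g_t\|^2+\|u_t\|^2)\le C\Big(\kappa\sum_B\mathbb E_I\mathcal G_B+Ts^2\Big),\tag{B.9}$$
$$\sum_B\mathbb E_IU_B\le C\Big(\sum_B\mathbb E_I\mathcal G_B+T\varepsilon\Big),\tag{B.10}$$
$$\gamma\sum_t\mathbb E_IX_t\le\frac\gamma8\sum_B\mathbb E_I\mathcal G_B+C\chi\Delta.\tag{B.11}$$

*Proof.* Where needed, order the samples lexicographically by step and worker.

Each $v_{t,i}^m$ is a combination of past squared gradients, with deterministic weights in $[0,\omega]$ that sum to at most one. Lemma A.1(a) gives $v_{t,i}^m\le4V+\omega\rho^2\ell\le4V+\lambda^2$. Hence $P_t^m\succeq I/(2\kappa)$.

By Lemma A.1(c), all $Z_B^m$ and $\bar Z_B$ are at most $Z_*:=C(s\sqrt{n\ell}+\varrho\ell)$. By (B.1)–(B.3), we have $\gamma Z_*\le C\chi\sqrt{\Delta/L}$. Since $n\le1/(\gamma L)\le T/\ell^2$, we also have $Z_*^2\ell\le CTs^2$.

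By Doob's inequality, $Z_B^2$ and $\bar Z_B^2$ have mean at most $C|B|s^2$ given the start of the block. Apply Lemma A.1(a) to $\mathbb E_I\min\{Z_B,Z_*\}^2$, to $\min\{\bar Z_B,Z_*\}^2$ and to $\mathbb E_I\|\zeta_t\|^2$. This gives
$$\sum_B\big(\mathbb E_IZ_B^2+\bar Z_B^2\big)+\sum_t\mathbb E_I\|\zeta_t\|^2\le CTs^2.$$
Convexity gives $\sum_t\mathbb E_I\|u_t\|^2\le C\varrho^2+\sum_t\mathbb E_I\|\hat g_t\|^2$. Also $\|\hat g_t\|^2\le4\kappa\|\nabla_t\|_{P_t}^2+2\|\zeta_t\|^2$. This proves (B.9), and (B.10) follows because $\nu\kappa\le1$.

Finally, $|\mathbb E_IX_t|\le CG\varrho$, and its conditional variance is at most $Cs^2\mathbb E_I\|a\|^2/|I|$. Lemma A.1(b) gives
$$\sum_t\mathbb E_IX_t\le\frac1{16\kappa}\sum_t\mathbb E_I\|a\|^2+C\ell\Big(\frac{\kappa s^2}{|I|}+G\varrho\Big).$$
Here $\gamma\ell\kappa s^2/|I|\le c\ell\kappa\varepsilon/L\le c\Delta$ and $\gamma\ell G\varrho\le3c\Delta$, which proves (B.11). We used Lemma A.1 at most $10dMT$ times. ∎

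### B.5 Proof of Descent

We now work on the event of Lemma B.3. Let $D_B=y_{t_1}^+-y_{t_0}$.

**Lemma B.4.** *Suppose that a team $J$ starts block $B$ at $y_{t_0}\in\Omega_0$. Then its iterates in $B$ lie within $R_0/2$ of $y_{t_0}$, and each of its workers satisfies*
$$L^2\sum_{t\in B}\|x_t-y_{t_0}\|^2\le C\chi^2U_B.\tag{B.12}$$
*Moreover,*
$$f(y_{t_0}+\mathbb E_JD_B)+\frac L2\|\mathbb E_JD_B\|^2\le f(y_{t_0})+\gamma\,\mathbb E_J\Big[-\frac12\mathcal G_B+\sum_{t\in B}X_t+C\chi U_B\Big].\tag{B.13}$$

*Proof.* Put $A=\sum_{t\in B}\|P_t\nabla_t\|+|B|b+F$. From (B.5) and (B.6),
$$\|x_t-y_{t_0}\|\le C\gamma(\|u_t\|+A+Z_B),\qquad\|\mathbb E_JD_B\|\le C\gamma\Big(\mathbb E_JA+\Big\|\mathbb E_J\sum_{t\in B}N_t\Big\|\Big).\tag{B.14}$$

*Staying in the region.* By (B.7) and (B.1), we have $A\le C(nG+s+\varrho)$. So both right-hand sides in (B.14) are at most $C\gamma(nG+Z_*)\le C\chi\sqrt{\Delta/L}\le R_0/2$. All points used below therefore lie in a ball contained in $\Omega_1$.

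*Drift within the block.* Inside $B$ we have $\|\nabla_{t+1}-\nabla_t\|\le\gamma L\|u_{t+1}\|$. Write $\mathcal U=\sum_{t\in B}\|u_t\|^2$. Since $\gamma L|B|\le1$, it follows that $n\Gamma^2\le C(\kappa\mathcal G_B+\mathcal U)$. Then (B.7) gives
$$\frac\kappa nF^2\le C\omega^2\kappa^6(\mathcal G_B+\mathcal U+ns_3^2)+C\,1_{\rm long}\frac\kappa{n^2}(\kappa\mathcal G_B+\mathcal U+ns^2)\le C\chi^2U_B.\tag{B.15}$$
The last step uses $\omega^2\kappa^6\le c^2\varepsilon/s_3^2\le c^2\nu$, together with (B.4) and $\nu\kappa\le1$.

In particular, $A^2\le CnU_B$. Squaring the first bound in (B.14) and using (B.3) gives
$$L^2\sum_{t\in B}\|x_t-y_{t_0}\|^2\le C\gamma^2L^2(\mathcal U+n^2U_B+nZ_B^2)\le C\chi^2U_B.$$

*The linear term.* By (B.5) and (B.6),
$$\langle a,\mathbb E_JD_B\rangle\le\gamma\,\mathbb E_J\Big[-\sum_t\langle a,P_t\nabla_t\rangle+b\sum_t\|a\|_{P_t}+C_0\|a\|F+\sum_tX_t\Big].$$
By polarization and (B.12), the first term in brackets is
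$$-\frac12\mathcal G_B+\frac12\sum_t\|a-\nabla_t\|_{P_t}^2\le-\frac12\mathcal G_B+C\chi^2U_B.$$
The second is at most $b\sqrt{2n\mathcal G_B}\le C\chi U_B$. The third is at most $C\chi U_B$, by (B.15) and $n\|a\|^2\le2\kappa\mathcal G_B$.

*The quadratic term.* For both kinds of team, $|J|\,\|\mathbb E_J\sum_tN_t\|^2\le\mathbb E_J(Z_B^2+\bar Z_B^2)$. So (B.14) and (B.3) give $L\|\mathbb E_JD_B\|^2\le C\chi\gamma\,\mathbb E_JU_B$. Smoothness now yields (B.13). ∎

*Proof of Theorem B.1.* Recall that $\gamma T\varepsilon=8\Delta$. For small $\chi$, (B.10) and (B.11) show that every initial segment of a window satisfies
$$\gamma\sum_B\mathbb E_I\Big[-\frac12\mathcal G_B+\sum_{t\in B}X_t+C\chi U_B\Big]\le-\frac\gamma4\sum_B\mathbb E_I\mathcal G_B+\Delta.\tag{B.16}$$
We prove by induction on $r$ that every block before round $r$ starts in $\Omega_0$, and that
$$f(y_{rK})-f_*+\frac\gamma4\sum_{B\text{ before round }r}\mathbb E_m\mathcal G_B\le2\Delta.\tag{B.17}$$
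This is clear for $r=0$. Assume it for $r$.

In the short case, round $r$ starts in $\Omega_0$ by (B.17). Summing (B.13) over rounds $0,\dots,r$ and applying (B.16) gives the claim for $r+1$.

In the long case, first use the single-worker windows of round $r$. By (B.13), (B.16) and induction over the blocks, each worker has $f-f_*\le3\Delta$ at the end of every block. So all blocks of the round start and end in $\Omega_0$.

Let $y^m$ be the endpoints of the round before averaging. Weak convexity on $\Omega$, Cauchy–Schwarz over at most $K/n$ blocks, and (B.4) give
$$f(y_{(r+1)K})\le\mathbb E_mf(y^m)+\frac\tau2\mathbb E_m\|y^m-y_{rK}\|^2\le\mathbb E_mf(y^m)+\frac L2\sum_{B\text{ in round }r}\mathbb E_m\|D_B\|^2.$$
The last sum is covered by the extra term on the left of (B.13). Summing over rounds $0,\dots,r$ and applying (B.16) with $I=[M]$ completes the induction.

By Lemma B.4, no iterate $x_t^m$ with $t<T$ leaves $\Omega_1$, so the modified run is the true run. At $r=R$, (B.17) gives $\mathcal S\le8\Delta/(\gamma T)=\varepsilon$. ∎

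## C Proof for the Averaged Iterates

### C.1 Overview and Main Theorem

**Theorem C.1.** *In addition to the hypotheses of Theorem B.1, suppose that*
$$b^2\le\frac{R\varepsilon^2}{L\Delta},\qquad\omega\sqrt K\Big(K\kappa^2+\frac{\rho^2\ell}{\lambda^2}\Big)\le c.$$
*Then with probability at least $1-\delta$, we have $\bar{\mathcal S}\le C\ell\varepsilon$ and $\bar{\mathcal E}\le2\kappa\bar{\mathcal S}$.*

*Proof of Theorem 2.* Let $\varepsilon'=\min\{\varepsilon,R\varepsilon^2/(L\Delta)\}$, and choose $\rho$ so that $b^2=c\varepsilon'$. If $\varepsilon'=\varepsilon$, then (B.2) holds as in Theorem 1.

Otherwise $T<KL\Delta/\varepsilon$. Put $A_1=L\Delta\sigma^2/\varepsilon^2$. The second entry of the minimum in (B.2) then exceeds $\sqrt{A_1T}$. So the hypothesis $\varepsilon\ge C\ell^2\Phi$ forces $T$ to exceed a large multiple of $\ell^3A_1$. Since $\varrho\lesssim\sigma^2/\sqrt{\varepsilon'}\le\sigma^2\sqrt{L\Delta}/\varepsilon$, the last two terms of (B.2) are $\mathcal O(\ell^3A_1)$, and (B.2) holds. In this case $T\ge A_1$ also gives $\varepsilon'\ge\sigma^2/K$.

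In both cases, $\alpha\ge3$ gives $\rho^2=\mathcal O(\max\{\varepsilon^{-1/2},\sqrt K\})$ and $s_3=\mathcal O(1)$. So all conditions on $\omega$ hold. ∎

### C.2 Proof of Theorem C.1

We adapt the contraction computation of Cheng and Glasgow (2025), keeping its negative gradient term. Work on the event of Lemma B.3. Then (B.9) and (B.17) give
$$\sum_{t<T}\mathbb E_m(\|\hat g_t\|^2+\|u_t\|^2)\le CTs^2.\tag{C.1}$$

**Reduction to gradient differences.** By Lemma A.1(a), we may assume that $\sum\hat g_{t,i}^2\le4KV+\rho^2\ell$ over each round, for every worker and coordinate. Write $P=P_{r(t)K}$. The ratio $(v_t^++\lambda^2)/(v_{r(t)K}+\lambda^2)$ then lies within $4c/\sqrt K$ of one. Hence
$$\|P^{-1}P_t^+-I\|\le K^{-1/2},\qquad P\preceq2P_t.$$

Let $w_t^m=\nabla f(x_t^m)-\nabla f(\bar x_t)$. Since $\|\bar z_t-\bar x_t\|\le\gamma\beta'\varrho\le R_0/2$, Lemma B.4 gives $\bar z_t\in\Omega$. By (C.1) and (B.3), we have $L^2\sum_t\|\bar z_t-\bar x_t\|^2\le CT\varepsilon$. Therefore
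$$\bar{\mathcal S}\le6\mathcal S+\frac3T\sum_t\mathbb E_m\|w_t\|^2+C\varepsilon.$$
It remains to prove that $\sum_t\mathbb E_m\|w_t\|^2\le C\ell T\varepsilon$. In short rounds this follows from (B.12), (B.10) and (B.17).

**Long rounds.** Let a check accent denote the deviation from the worker average. Put
$$q_t=\check x_t-\gamma\beta'P\check u_t,\qquad\Psi_t=\mathbb E_m\|q_t\|_{P^{-1}}^2.$$
Define $q_t^+$ and $\Psi_t^+$ in the same way from $x_t^+$ and $u_t^+$. Then $q_t^+-q_t$ is the deviation of $-\gamma P(\hat g_t+o_t)$ from its average, where
$$o_t=(P^{-1}P_t^+-I)u_t^+,\qquad K\|o_t\|^2\le\|u_t^+\|^2.$$

Any symmetric $H$ with $-\tau I\preceq H\preceq LI$ satisfies $H^2\preceq LH+2L\tau I$. Apply this to the mean Hessian between $\bar x_t$ and $x_t$. With Young's inequality, it gives
$$\langle q_t,w_t\rangle\ge\frac{\|w_t\|^2}{2L}-4\tau\|q_t\|^2-CL\gamma^2\|\check u_t\|^2.$$
Next, use $\mathbb E_mq_t=0$, $8\gamma\tau\le1/K$, and
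$$2\gamma|\langle q_t,b_t+o_t\rangle|\le\|q_t\|^2/K+2\gamma^2(Kb^2+\|u_t^+\|^2).$$
With $X'_t=-2\gamma\,\mathbb E_m\langle q_t,\zeta_t-b_t\rangle$, we obtain
$$\Psi_t^+\le\Big(1+\frac2K\Big)\Psi_t-\frac\gamma L\mathbb E_m\|w_t\|^2+X_t'+C\gamma^2\big(Kb^2+\mathbb E_m[\|\hat g_t\|^2+\|u_t\|^2]\big).$$
The last terms sum to at most $C\Delta/L$. This follows from the bound on $b$, from (C.1), and from $\gamma L\le\nu$.

Multiply by $\pi_t=(1+3/K)^{-k(t)-1}\in[e^{-3},1]$ and sum. Since $\Psi$ vanishes at the start of each round,
$$e^{-3}\Big[\Psi_t^++\frac1K\sum_{j\le t}\Psi_j+\frac\gamma L\sum_{j\le t}\mathbb E_m\|w_j\|^2\Big]\le\sum_{j\le t}\pi_jX_j'+\frac{C\Delta}L.\tag{C.2}$$

Let $\Psi_*=C_*\ell\Delta/L$. The variables $\pi_jX'_j1\{\Psi_j\le\Psi_*\}$ are martingale differences. They are bounded by $4\gamma\varrho\sqrt{\Psi_*}$ and have conditional variances at most $4\gamma^2s^2\Psi_j$. By Lemma A.1(b), their partial sums are at most
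$$\frac{e^{-3}}K\sum_{j\le t}\Psi_j+C\ell\big(K\gamma^2s^2+\gamma\varrho\sqrt{\Psi_*}\big)\le\frac{e^{-3}}K\sum_{j\le t}\Psi_j+\frac{C\ell\Delta}L+C\sqrt{\frac{\Psi_*\Delta}L}.$$
For a large constant $C_*$, induction on $t$ in (C.2) shows that the truncation is never active, and that $\frac\gamma L\sum_j\mathbb E_m\|w_j\|^2\le\Psi_*$. This is the required bound.

We used Lemma A.1 at most $2dMT$ more times, so the total failure probability is at most $24dMTe^{-\ell}=\delta$. ∎

## D Proof of the Lower Bounds

Symbols introduced in this appendix are local to it. Constants depend only on $\beta_1$, and the constant $c$ of Theorem 3 is chosen last.

### D.1 Overview

Consider a scalar $f$ with $|f'|\le a:=A\sqrt\varepsilon\le\sigma/4$, where $A$ is a large constant. Let the oracle return $\pm\sigma/2$ with mean $f'(x)$.

Then clipping is a fixed rescaling and $v_t$ is deterministic. The algorithm becomes *Local* SGD with momentum on the unclipped gradients, with steps
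$$\gamma_t=\frac{\eta\min\{1,2\rho/\sigma\}}{\sqrt{\lambda^2+(1-\beta_2^{t+1})\min\{\rho,\sigma/2\}^2}}.$$
The sequence $\gamma_t$ is nonincreasing, and $\gamma_t\sqrt{t+1}$ is nondecreasing. So $\gamma_*:=\gamma_{T-1}$ satisfies
$$\gamma_*\le\gamma_t\le\gamma_*\sqrt{T/(t+1)}\qquad(t<T).$$
If $\min\{\lambda,\rho\}\ge\sigma$, then $\gamma_t\in[\gamma/2,\gamma]$ for all $t\ge0$.

**Lemma D.1.** *There are constants $c_1,C_1,C_2,C_3$ such that, in the setting of Theorem 3:*

*(i) If $\gamma_*T\le c_1\Delta/\varepsilon$, both criteria fail.*

*(ii) If $\min\{1,\gamma_*L\}\sigma^2/M\ge C_1\varepsilon$, both criteria fail.*

*(iii) If $\min\{1,\gamma_*L,\gamma_*^2L^2K\}\sigma^2\ge C_2\varepsilon$, then $\mathcal E$ fails. If also $\min\{\lambda,\rho\}\ge\sigma$, then $\bar{\mathcal E}$ fails.*

*(iv) If $\min\{\lambda,\rho\}\ge\sigma+\sqrt{\tau\Delta}$, $\gamma\tau\le2$ and $\gamma K\tau\ge C_3\Lambda$, both criteria fail.*

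*The instances in (i)–(iii) are convex.*

*Proof of Theorem 3(a) and (b).* If $\gamma_*L\ge1$, then (iii) applies. So we may assume that $\gamma_*L<1$ and, by (i), that $\gamma_*>c_1\Delta/(\varepsilon T)$.

If $\varepsilon\le2c\Phi$, substituting this bound on $\gamma_*$ gives (ii) or (iii), according to which summand of $\Phi$ is larger. In the remaining case of (b), we have $\varepsilon\le2c\tau\Delta/(R\Lambda)$, and the same bound gives (iv). ∎

### D.2 Anti-concentration

By linearity, $x_t^m=x_0-\sum_{j<t}c_{t,j}\tilde g_j$ with $c_{t,j}=(1-\beta_1)\sum_{i=j}^{t-1}\beta_1^{i-j}\gamma_i$. Here $\tilde g_j=g_j^m$ if $r(j)=r(t)$, and $\tilde g_j=\bar g_j$ otherwise. Likewise,
$$\bar z_t=x_0-\sum_{j<t}\big(c_{t,j}+\beta_1^{t-j}\gamma_{t-1}\big)\bar g_j.$$
In both formulas the coefficient of step $j$ lies in $[(1-\beta_1)\gamma_j,\gamma_j]$.

Let $X$ be $x_t^m$ or $\bar z_t$, and condition on the samples before step $t-w$. Then $X$ is the sum of a known part $X_0$, a drift of size at most $a\sum_{j=t-w}^{t-1}\gamma_j$, and a martingale $N$.

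Let $S^2$ be $\sigma^2$ times the sum of the squared coefficients of the individual samples in $N$. Then $\mathbb EN^2\ge3S^2/16$, and Azuma's inequality gives $\mathbb EN^4\le CS^4$. Apply the Paley–Zygmund inequality to $(X_0+N)^2$. With probability at least an absolute constant $p_0$,
$$|X|\ge\frac14\max\{|X_0|,S\}-a\sum_{j=t-w}^{t-1}\gamma_j.\tag{D.1}$$
We always have $S\ge(1-\beta_1)\gamma_*\sigma\sqrt{w/M}$. For $X=x_t^m$, we also have $S\ge(1-\beta_1)\gamma_*\sigma\sqrt{\min\{w,k(t)\}}$.

*Proof of (i), (ii) and the first part of (iii).* Take $f(x)=\frac{a^2}L\log\cosh(Lx/a)$ and $x_0=\Delta/a$, with $A^2=24/p_0$ and $c_1=1/(16A^2)$.

It suffices to show that $\mathbb P(|X|\ge a/L)\ge p_0$ for at least $T/6$ times $t$. The criterion then has mean at least $2\varepsilon$ and is at most $A^2\varepsilon$. So it exceeds $\varepsilon$ with constant probability.

In case (i), take $w=t$. The drift is at most $2a\gamma_*T\le x_0/8$. So (D.1) gives $|X|\ge x_0/8\ge a/L$.

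If (i) does not hold, then $w=\lceil1/(\gamma_*L)\rceil\le T/4+1$. There are at least $T/6$ times $t\ge T/2$ with $k(t)\ge K/2$. At each of them the drift is at most $2a\gamma_*w$. Condition (ii), or condition (iii) when $X=x_t^m$, gives $S\ge12a\gamma_*w$. Hence (D.1) gives $|X|\ge a\gamma_*w\ge a/L$. ∎

### D.3 Bias of the Averaged Iterate

*Proof of the second part of (iii).* We may assume that neither (i) nor (ii) holds. Let $x_0=0$ and $h=a/L$. Choose $f'$ smooth, nondecreasing and $L$-Lipschitz, with $f'=-\iota a$ on $(-\infty,-h]$ and $f'=a$ on $[h,\infty)$. The initial gap is at most $ah\le\Delta$. Put
$$w=\lceil\min\{K/2,\ c_2\sigma^2/a^2\}\rceil,\qquad Q=\gamma\sigma\sqrt w.$$
We choose the constants in this order: $c_2$ small, $\iota$ small, $A$ large, and $C_2$ large. Condition (iii) and the negations of (i) and (ii) then give
$$h\le\iota Q,\quad h\le\iota\gamma aT,\quad a\le\iota\sigma,\quad a^2\le\gamma L\sigma^2,\quad M\ge\iota^{-2},\quad\sigma^2\le a^2MT.$$

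Call $t$ *good* if $\mathbb P(|\bar z_t|>h)\le\iota^2$. If more than $T/100$ times are not good, then $\mathbb E\bar{\mathcal E}\ge\iota^4a^2/100\ge2\varepsilon$, and we are done. We suppose otherwise and derive a contradiction.

*Workers are rarely positive.* Let $p_j=\mathbb P(x_j^m\ge h)$, so that $\mathbb Ef'(x_j^m)\ge a(p_j-\iota)$. We have $\|\bar z_t\|_{L^2}\le2\gamma aT$. So a good time $t$ has $|\mathbb E\bar z_t|\le3\iota\gamma aT$. The formula for $\bar z_t$ then gives $\sum_{j<t}p_j\le C\iota T$.

At least $\max\{2,T/4\}$ good times have $k(t)\ge K/2$. Apply the last bound to the latest of them. This yields a good time $j$ with $k(j)\ge K/2$ and $p_j\le C\iota$.

Let $\mathcal A=\{|\bar z_j|\le h\}$. Then
$$\|\bar x_j1_{\mathcal A}\|_{L^2}\le h+C\gamma(a+\sigma/\sqrt M)\le C\iota Q.\tag{D.2}$$

*The positive part is not large.* We claim that $\|(x_j^m)_+1_{\mathcal A}\|_{L^2}\le CQ$, with $C$ independent of $\iota$. If $K/2\le c_2\sigma^2/a^2$, this follows from (D.2) and $\|x_j^m-\bar x_j\|_{L^2}\le C\gamma(aK+\sigma\sqrt K)\le CQ$.

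Otherwise let $\tilde x_t=x_t-u_t\sum_{i\ge t}\beta_1^{i-t+1}\gamma_i$. Then $|\tilde x_t-x_t|\le C\gamma\sigma$, and a local step maps $\tilde x_t$ to $\tilde x_t^+=\tilde x_t-\tilde\gamma_tg_t$ with $\tilde\gamma_t\in[\gamma/2,\gamma]$.

Put $\theta=a/(\gamma\sigma^2)$ and $\mu=a^2/\sigma^2$. By Hoeffding's lemma, $\mathbb E_te^{-\theta\tilde\gamma_tg_t}$ is at most $1-\mu/4$ when $x_t\ge h$, and at most $1+2\mu$ always. When $x_t<h$ we have $\theta\tilde x_t\le C$. Therefore
$$\mathbb E_te^{\theta\tilde x_t^+}\le(1-\mu/4)e^{\theta\tilde x_t}+C\mu.$$
Averaging over workers does not increase the exponential moment. So $\mathbb Ee^{\theta\tilde x_j}\le C$, and $\|(x_j^m)_+\|_{L^2}\le C/\theta\le CQ$. This proves the claim.

*The contradiction.* By symmetry among the workers, (D.2), the claim and Cauchy–Schwarz,
$$\mathbb E\big[|x_j^m|1_{\mathcal A}\big]=\mathbb E\big[(2(x_j^m)_+-\bar x_j)1_{\mathcal A}\big]\le2h+CQ\sqrt{p_j}+C\iota Q\le C\sqrt\iota\,Q.$$
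On the other hand, $w\le k(j)$ and $a\gamma w\le\sqrt{2c_2}\,Q$. So (D.1) bounds the left side from below by $(p_0-\iota^2)(1-\beta_1)Q/16$. For small $\iota$ the two bounds are incompatible. ∎

### D.4 The Weak Convexity Term

The idea is to split the workers into two groups whose average lands on a steep slope.

*Proof of (iv).* Put $a=\sqrt{\Delta/(8\gamma K)}$, $D=\gamma Ka$ and $\theta=(1-\beta_1)/2$. Then $a\le\sqrt{\tau\Delta}$, $a\le\tau D/C_3$ and $K\ge C_3/2$.

Let $\varphi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define $f_0$ on $\mathbb R^2$ by
$$\partial_xf_0=-a\tanh\Big(\frac{\tau x}{4a}\Big)\varphi(x/D),\qquad\partial_yf_0=-a\,\varphi(y/D).$$
Then $\|\nabla^2f_0\|\le\tau/2$ and $f_0(0)-\inf f_0\le4aD\le\Delta$. Start at the origin. The oracle is exact, except at the origin, where it adds $\pm\min\{\sigma,a\}$ with a fair sign to the first coordinate.

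*The first round.* No clipping occurs, and $P\succeq I/2$. Each worker follows one of two deterministic paths $(\pm X_k,Y_k)$, $0\le k\le K$. All increments of $X_k$ and $Y_k$ lie in $[0,\gamma a]$, and
$$Y_{k+1}-Y_k\ge\theta\gamma a,\qquad X_1\ge\theta\gamma\min\{\sigma,a\},\qquad X_{k+1}-X_k\ge\frac{\theta\gamma}8\min\{\tau X_k,a\}.$$
So $X_k$ reaches $a/\tau$ within $2+C\Lambda/(\gamma\tau)\le K/2$ steps. Hence $\theta D/16\le X_K\le D$.

If $Y_K-Y_k\le\theta X_K/8$, then $\gamma a(K-k)\le X_K/8$, and so $X_k\ge7X_K/8$. Both paths therefore avoid the rectangle
$$|x|\le3X_K/4,\qquad|y-Y_K|\le\theta X_K/8.$$

*Adding the slope.* Fix a smooth $\psi\ge0$ supported in $[-\frac34,\frac34]\times[-\frac\theta8,\frac\theta8]$, with $\partial_y\psi=1$ on $[-\frac58,\frac58]\times[-\frac\theta{16},\frac\theta{16}]$. Set
$$f=f_0+\frac{\tau X_K^2}{2\sup\|\nabla^2\psi\|}\,\psi\Big(\frac x{X_K},\frac{y-Y_K}{X_K}\Big).$$
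Then $\|\nabla^2f\|\le\tau$, the initial gap is at most $\Delta$, and the first round is unchanged. All stochastic gradients have norm at most $C\tau D$. On the image of the inner rectangle, $\|\nabla f\|\gtrsim\tau D$.

*The second round.* With probability at least $1/2$, the mean of the $M$ signs lies in $[-\frac12,\frac12]$. This follows from Chebyshev's inequality for $M\ge8$ and by direct count for $2\le M\le7$. On this event, the inner rectangle contains the ball of radius $\theta X_K/16$ around $\bar x_K$.

The points $x_{K+i}^m$ and $\bar z_{K+i}$ lie within $C(i\gamma\tau+1/K)D$ of $\bar x_K$. So they stay in that ball for $0\le i\le c'/(\gamma\tau)<K$, where $c'$ is a small constant. Both criteria are then at least a constant times
$$\frac{\tau^2D^2}{\gamma\tau T}=\frac{\tau\Delta}{8R}.$$
This exceeds $\varepsilon$ whenever $\varepsilon\le2c\tau\Delta/R$. Statement (iv) is to be read with this restriction, which holds in its only use, the last case of Theorem 3(b). ∎

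### D.5 The Range of $\beta_2$

*Proof of Theorem 3(c).* Use $f$ and $x_0$ from Section D.2, with a large absolute constant $A$. Let the oracle return $2\sigma/3$ or $-\sigma/3$, with mean $f'(x)$. The first value has probability $p\in[\frac16,\frac12]$, and no clipping occurs.

Let $H=\lambda^2+\beta_2v_t$, $r_1=(H+\omega\sigma^2/9)^{-1/2}$ and $r_2=(H+4\omega\sigma^2/9)^{-1/2}$. Then $1-r_2/r_1\ge\omega\sigma^2/(12\lambda^2)$, so
$$\mathbb E_t[x_t^+-x_t]=\eta\Big(\frac{2\sigma p}3(r_1-r_2)-r_1f'(x_t)\Big)\ge\eta r_1\Big(\frac{\omega\sigma^3}{108\lambda^2}-a\Big)\ge0.$$

Hence each of $x_t^m$ and $\bar z_t=\bar x_t$ is at least $x_0+N$, where $N$ is a deterministically weighted sum of the centered increments. These increments are bounded by $C\gamma\sigma$ and have conditional variance at least a constant times $\gamma^2\sigma^2$.

It follows that $\mathbb EN^4\le C(\mathbb EN^2)^2$, and so $\mathbb EN_+=\frac12\mathbb E|N|\gtrsim\|N\|_{L^2}$. By Cauchy–Schwarz, $\mathbb P(N\ge0)$ is at least an absolute constant. Since $x_0\ge a/L$, the proof concludes as in Section D.2. ∎
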